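\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ON}{\mathbb{O}(N)}
\newcommand{\Bsp}{\mathbb{B}_{sp}}
\newcommand{\tb}{\bar\theta}
\newcommand{\Ch}{\widehat{\mathcal C}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Polar}{Polar}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Online Orthogonal Dictionary Learning with a Global Exponential Rate
Based on a Multiscale Frank-Wolfe Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
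Online orthogonal dictionary learning seeks an $N\times N$ sparsifying basis from a stream of samples that cannot be stored. For Bernoulli-Gaussian codes with sparsity level $\theta$, Xue and Lau formulated the task as an $\ell_3$-norm problem over the spectral ball. They gave the rate $\mathcal O(\ln t/t^{1/4})$ for the smallest expected Frank-Wolfe gap among the first $t$ iterates. Variance reduction improves this to $\mathcal O(t^{-1/3})$, but neither bound says that the dictionary is found. This paper obtains an exponential rate for the same problem under the same model. We design a Frank-Wolfe-based algorithm that reads one sample at a time, needs no warm start, and uses $\mathcal O(N^2)$ memory and amortized operations per sample. For every $\theta\in(0,1)$, the Frank-Wolfe gap, the global optimality gap and the squared dictionary error of its last iterate all decay exponentially in expectation. For $1/N\le\theta\le0.9$, error $\varepsilon$ is reached after $\widetilde{\mathcal O}(\theta N^2+N\ln(1/\varepsilon))$ samples. We also show that the expected squared error of any algorithm decays at most exponentially.
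\end{abstract}

\section{Introduction}
Sparse representation models a signal $y\in\R^N$ as $y=D^\star x$, where $D^\star$ is a dictionary and most entries of the code $x$ vanish. In orthogonal dictionary learning (ODL), $D^\star$ is an unknown orthogonal matrix. It can be estimated by maximizing an $\ell_p$-norm of $D^\top y$ with $p>2$ \cite{zhai,shen}. When the data arrive as a stream, one would like to use little more memory than the dictionary itself occupies.

Xue and Lau \cite{xue} posed online ODL as the minimization of $F(D)=-\E\|D^\top y\|_3^3$ over the unit spectral ball, and applied a stochastic Frank-Wolfe method with momentum. For Bernoulli-Gaussian codes with sparsity level $\theta$, their Theorem~3 bounds the smallest expected Frank-Wolfe gap among $t$ iterates by $\mathcal O(\ln t/t^{1/4})$, with a constant of order at least $\theta N^{7/2}$. This is a statement about stationarity, and even $D=0$ is stationary. They left the distance to the true dictionary after $t$ steps as an open problem.

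General optimization theory offers only a limited improvement. Variance reduction gives the rate $\mathcal O(t^{-1/3})$ with one sample per step \cite{zhang}. Under smoothness and bounded variance alone, which is the setting of \cite[Theorem 2]{xue}, the exponent $1/4$ is attained by mini-batching \cite{reddi}. Buzaglo and Kornowski \cite{buzaglo} recently showed that it is optimal for zero-respecting first-order methods. We therefore turn to the structure of the ODL problem.

Methods that use this structure fall into three groups. First, online tensor methods converge globally at polynomial rates \cite{ge,li}. For example, Li and Jordan \cite{li} estimate one component with squared error $\widetilde{\mathcal O}(N/t)$. Second, thresholding methods converge geometrically from a warm start, provided that the nonzero coefficients are bounded away from zero. This is shown in \cite{arora,noodl} for about $\sqrt N$ nonzeros per sample, and for linear sparsity by Liang \emph{et al.} \cite{liang}, whose work is the closest to our local analysis. The condition on the coefficients excludes Bernoulli-Gaussian codes. Third, global recovery is known for batch methods, which keep the data set \cite{sun,bai}. For independent component analysis, about $N^2$ stored samples suffice \cite{auddy}.

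In this work, we propose the Multiscale Frank-Wolfe (MSFW) method. To our knowledge, it is the first one-pass method with $\mathcal O(N^2)$ memory that has a global exponential rate for this problem. Our contributions are as follows.
\begin{itemize}
\item {\bf Global Exponential Rate}: The last iterate $D_t$ of MSFW satisfies
\[
\E\gap(D_t)\le \E F(D_t)-\min F\le 72\,\theta N e^{-t/\tau_0},
\]
and its squared distance to the true dictionary decays at the same rate. For $1/N\le\theta\le0.9$ we have $\tau_0=\widetilde{\mathcal O}(\theta N^2)$. After a burn-in of this order, the time constant drops to $\widetilde{\mathcal O}(N)$.
\item {\bf Streaming Initialization}: We locate all $N$ atoms together from $\widetilde{\mathcal O}(\theta N^2)$ samples, none of which is stored. The procedure computes logarithmically many random reflections whose common eigenvectors are the atoms.
\item {\bf Adaptivity and a Lower Bound}: The rate remains exponential when $\theta$ is unknown. No estimator has a super-exponential rate for the expected squared error.
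\end{itemize}

Several ingredients come from earlier work. Unit Frank-Wolfe steps are the generalized power method \cite{journee}. Thresholding followed by a polar factor appears in \cite{bao,liang}, and \cite{liang} also suggests a decreasing threshold as a heuristic. The cumulant operator is that of Cardoso and Souloumiac \cite{cardoso}. Splitting a space by the matrix sign function is the idea of spectral divide and conquer \cite{naka}, and our analysis of it uses the direct rotation of Davis and Kahan \cite{davis}. Backtracking after unreliable tests follows Feige \emph{et al.} \cite{feige}.

Section~\ref{sec:model} gives the model and the problem. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section*{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\ON$ is the orthogonal group, and $\Bsp=\{D\in\R^{N\times N}:\|D\|\le1\}$. The $e_i$ are the standard basis vectors, $\odot$ is the Hadamard product, and $\Diag(M)$ is the diagonal part of $M$. The orthogonal polar factor $\Polar(G)$ maximizes $\langle G,\cdot\rangle$ over $\Bsp$, so it is the linear minimization oracle (LMO) applied to $-G$. For symmetric $G$ the same role is played by $\sgn(G)$, which replaces each eigenvalue by its sign, with $\sgn0=1$. We write $\tb=1-\theta$ and $[X]_p=(\E|X|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides powers of $\ln N$.

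\section{Signal Model and Problem Formulation}\label{sec:model}
\subsection{Signal Model}
We use the model of \cite[Lemma 5 and Theorem 3]{xue}. Let $N\ge2$, $\theta\in(0,1)$ and $D^\star\in\ON$. The samples $y_1,y_2,\dots$ are independent copies of
\[
y=D^\star x,\qquad x_i=b_ig_i,
\]
where all $b_i\sim\mathrm{Ber}(\theta)$ and $g_i\sim\mathcal N(0,1)$ are independent. Put $\Omega=\{i:b_i=1\}$. Time $t$ counts samples. If the data come in mini-batches, all results hold with $t$ equal to the number of samples received.

\subsection{$\ell_3$-Norm-Based Formulation}
The problem of \cite{xue} is
\[
\mathscr P:\qquad F^*=\min_{D\in\Bsp}F(D),\qquad F(D)=-\E\|D^\top y\|_3^3 .
\]
The Frank-Wolfe gap and the dictionary error are
\[
\gap(D)=\max_{S\in\Bsp}\langle-\nabla F(D),S-D\rangle,\qquad
\err(D)=\min_{\Xi}\|D-D^\star\Xi\|,
\]
where $\Xi$ ranges over the sign-permutation matrices. The function $\err$ is $1$-Lipschitz, and it is at most $2$ on $\ON$.

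\begin{lemma}[The Error Controls Both Gaps]\label{lem:gap}
For $D\in\ON$,
\[
0\le\gap(D)\le F(D)-F^*\le2.4\,\theta N\err(D)^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

\subsection{Layers of the Objective}
The sampled gradient of $F$ remains noisy at $D^\star$. To remove this noise, we use the identity $|z|^3=\frac32\int_0^\infty(z^2-\lambda^2)_+\,d\lambda$, which gives
\[
F=\frac32\int_0^\infty F_\lambda\,d\lambda,\qquad
F_\lambda(D)=-\E\sum_i\big((D^\top y)_i^2-\lambda^2\big)_+ .
\]
Let $\psi_\lambda(z)=z\mathbf 1\{|z|\le\lambda\}$, applied entrywise. Since $\E yy^\top=\theta I$,
\begin{equation}\label{eq:layer}
-\frac1{2\theta\tb}\nabla\big(F_\lambda(D)+\theta^2\|D\|_F^2\big)
=D-\frac1{\theta\tb}\,\E\big[y\,\psi_\lambda(D^\top y)^\top\big].
\end{equation}
The added term $\theta^2\|D\|_F^2$ is constant on $\ON$. The sampling noise on the right side vanishes with $\lambda$. We will therefore take Frank-Wolfe steps on a layer whose height $\lambda$ follows the current error.

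\section{Online Multiscale Frank-Wolfe-Based Algorithm}\label{sec:alg}
This section describes a local refinement, then an initialization, and then the algorithm that combines them. The parameters are
\begin{gather*}
L=\Big\lceil C_0+2\log_2\frac N{\theta\tb}\Big\rceil,\qquad \beta=2^L,\qquad K=\theta N+L,\\
n_0=\Big\lceil\frac{K^2L^{11}}{\theta\tb^3}\Big\rceil,\qquad
n_1=\Big\lceil\frac{KL^4}{\theta\tb^2}\Big\rceil,\qquad
r_*=\frac{\sqrt{\tb}}{L^2},\qquad \alpha=\frac{\sqrt{\tb}}{L^4}.
\end{gather*}
Here $C_0$ is a sufficiently large absolute constant. The constants $C,c$ do not depend on it, so we may assume that $L$ exceeds any of them. In particular,
\[
N/(\theta\tb)\le\sqrt\beta,\qquad 1/\beta\le r_*,\qquad N\le n_1\le n_0\le\beta^{10}.
\]
We write $\widehat\E_n$ for an average over the next $n$ samples. Each such average uses fresh samples and is accumulated as they arrive. The lemmas below therefore also hold conditionally on the past.

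\subsection{Local Refinement}
\begin{algo}[Local Routines for $D\in\ON$]\label{alg:local}\leavevmode
\begin{itemize}
\item $\mathrm{Step}(D,r)$ has three parts.
\begin{enumerate}
\item Gradient approximation: $G=D-(\theta\tb)^{-1}\widehat\E_{n_1}[y\,\psi_{Lr}(D^\top y)^\top]$, as in \eqref{eq:layer}.
\item LMO: $S=\Polar(G)$.
\item Variable update: return $S$ if $\|S-D\|\le2r$, and $D$ otherwise.
\end{enumerate}
\item $\mathrm{Sweep}(D,s)$ sets $D\leftarrow\mathrm{Step}(D,2^{-j}s)$ for $j=0,\dots,3L-1$, and returns $D$.
\item $\mathrm{Test}(D,r)$ computes $\hat p_i=\widehat\E_{n_1}\mathbf 1\{|(D^\top y)_i|>Lr\}$ for all $i$ from one set of $n_1$ samples. It passes if $\max_i\hat p_i\le\theta+\theta\tb/2$.
\end{itemize}
\end{algo}

\begin{lemma}[Contraction]\label{lem:step}
If $\err(D)\le r\le r_*$, then $\mathrm{Step}(D,r)$ has error at most $r/2$ with probability at least $1-\beta^{-10}$. If $\err(D)\le s\le r_*$, then $\mathrm{Sweep}(D,s)$ has error at most $s\beta^{-3}$ with probability at least $1-\beta^{-9}$. For every input, $\mathrm{Sweep}(D,s)$ moves $D$ by at most $4s$.
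\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\begin{lemma}[Validity of the Test]\label{lem:test}
Let $0<r\le\beta^{-2}$. With probability at least $1-\beta^{-10}$, $\mathrm{Test}(D,r)$ passes if $\err(D)\le r$ and fails if $\err(D)>\beta r$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

\subsection{Streaming Initialization}
For a symmetric matrix $M$, define
\[
q_M(y)=y^\top My-\theta\tr M,\qquad
\Ch(M)=\frac{\widehat\E_{n_0}[q_M(y)\,yy^\top]-2\theta^2M}{3\theta\tb}.
\]
In the basis $D^\star$, the mean of $\Ch(M)$ is $\Diag(M)$. With $n_0$ samples its relative error is at most $\alpha$. This is too coarse to identify single eigenvectors, because some eigenvalue gap is always $\mathcal O(\|M\|/N)$. We instead drive all eigenvalues to $\pm1$, and extract one bit about each atom from the result.

\begin{algo}[Reflect]\label{alg:reflect}\leavevmode
\begin{enumerate}
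\item Set $M\leftarrow\sqrt{n_0/\theta}\;\widehat\E_{n_0}[yy^\top-\theta I]$.
\item Repeat $L$ times: $M\leftarrow\Ch(M)$.
\item Repeat $11L$ times: draw a fresh uniform $\xi\in\{\pm\frac14\}$ and set $M\leftarrow\sgn(\Ch(M)+\xi I)$.
\item Return $\Ch(M)$.
\end{enumerate}
\end{algo}
Each update in Step 3 is a unit stochastic Frank-Wolfe step for $-\frac12\|\Diag(D^{\star\top}MD^\star)\|_F^2-\xi\tr M$ over the symmetric matrices in $\Bsp$.

\begin{lemma}[Random Reflections]\label{lem:reflect}
Let $d_1,\dots,d_N$ be the diagonal entries of $D^{\star\top}MD^\star$ after Step 1. They are independent, and $\PP(d_i\ge1)$ and $\PP(d_i\le-1)$ are both at least $1/5$. With probability at least $1-CL\beta^{-10}$, the output is within $2\alpha$ of $D^\star\Sigma D^{\star\top}$ in spectral norm, where $\Sigma$ is a diagonal sign matrix with $\Sigma_{ii}=\sgn d_i$ whenever $|d_i|\ge1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reflect}.\end{proof}

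\begin{algo}[Init]\label{alg:init}
Start with $D=I$, whose columns form one block. Repeat the following $100L$ times, and then return $D$.
\begin{enumerate}
\item Obtain $M$ from Algorithm~\ref{alg:reflect}.
\item For each block $D_c$ of columns, find an orthogonal eigenvector matrix $O_c$ of $D_c^\top MD_c$, and replace $D_c$ by $D_cO_c$.
\item Split each block in two according to the signs of these eigenvalues. Discard empty blocks.
\end{enumerate}
\end{algo}

\begin{lemma}[Global Initialization]\label{lem:init}
The output of Algorithm~\ref{alg:init} is orthogonal. With probability at least $1-\beta^{-9}$, its error is at most $r_*$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:init}.\end{proof}

\subsection{MSFW for the Online ODL Problem}
One initialization followed by a fixed sequence of sweeps would leave an early failure unrepaired. The lemmas would then not even show that the expected error tends to zero. MSFW keeps a guess $r$ of its own error and revises this guess in both directions.

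\begin{algo}[MSFW]\label{alg:main}
Start with $D=I$ and $r=1/\beta$. In each epoch, perform the first case that applies.
\begin{enumerate}
\item Restart: if $r=1/\beta$, set $D\leftarrow\mathrm{Sweep}(\mathrm{Init},r_*)$ and $r\leftarrow r/\beta$.
\item Advance: if $\mathrm{Test}(D,r)$ passes, set $D\leftarrow\mathrm{Sweep}(D,\beta r)$ and $r\leftarrow r/\beta$.
\item Backtrack: otherwise, set $r\leftarrow\beta r$.
\end{enumerate}
The output $D_t$ is the value of $D$ after the last epoch completed by time $t$, or $I$ if there is none.
\end{algo}

\subsubsection{Computational Efficiency}
We work in exact real arithmetic and charge $\mathcal O(N^3)$ for an eigenvalue or polar decomposition. MSFW keeps a bounded number of $N\times N$ matrices and no past samples. Each sample causes at most one matrix-vector product and one rank-one update. An additional $\mathcal O(N^3)$ operations are spent once per average, and each average uses at least $N$ samples. The memory and the amortized cost per sample are thus $\mathcal O(N^2)$. By comparison, the method of \cite{xue} performs two decompositions at every iteration.

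\subsubsection{Theoretical Effectiveness}
Our main result is the following.

\begin{theorem}[Global Exponential Convergence of MSFW]\label{thm:main}
There is an absolute constant $C_1$ such that the following holds for all $N\ge2$, $\theta\in(0,1)$ and $D^\star\in\ON$. Put
\[
\tau_0=C_1L^2n_0=\mathcal O\Big(\frac{(\theta N+L)^2L^{13}}{\theta(1-\theta)^3}\Big),\qquad
\tau_1=12n_1=\mathcal O\Big(\frac{(\theta N+L)L^{4}}{\theta(1-\theta)^2}\Big).
\]
\begin{enumerate}
\item For every $t\ge0$, we have $\E\err(D_t)^2\le30e^{-t/\tau_0}$ and
\[
\E\gap(D_t)\le\E F(D_t)-F^*\le72\,\theta N e^{-t/\tau_0}.
\]
\item There is a random time $T$, with $\PP(T>u\tau_0)\le e^{-2u}$ for all $u\ge1$, such that
\[
\err(D_t)\le e^{-(t-T)/\tau_1}\qquad\text{for all }t\ge T.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

MSFW takes $\theta$ as an input, whereas the method of \cite{xue} does not. This input can be removed.

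\begin{corollary}[Unknown Sparsity Level]\label{cor:unknown}
There is a one-pass algorithm that is not given $\theta$, has the same memory and amortized cost, and outputs $D_t\in\ON$ with
\[
\E\err(D_t)^2\le Ce^{-c\tb t/\tau_0},\qquad
\E\gap(D_t)\le\E F(D_t)-F^*\le C\theta Ne^{-c\tb t/\tau_0}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:unknown}.\end{proof}

\begin{theorem}[No Super-Exponential Rate]\label{thm:lower}
For every estimator $\widehat D$ based on $t$ samples, there is a $D^\star\in\ON$ for which $\E\err(\widehat D)^2\ge\frac17(1-2\theta\tb)^t$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{remark}[Dependence on the System Parameters]
Let $\delta,\varepsilon\in(0,1)$. By Theorem~\ref{thm:main}, with probability at least $1-\delta$, the error is at most $\varepsilon$ at all times
\[
t\ge\tau_0\ln(e/\delta)+\tau_1\ln(1/\varepsilon).
\]
For $1/N\le\theta\le0.9$, we have $\tau_0=\widetilde{\mathcal O}(\theta N^2)$ and $\tau_1=\widetilde{\mathcal O}(N)$. In this range an expected gap of $\varepsilon\theta N$ takes $\widetilde{\mathcal O}(\theta N^2\ln(e/\varepsilon))$ samples. The bound of \cite[Theorem 3]{xue} needs at least of order $N^{10}\varepsilon^{-4}$ iterations to give the same value.
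\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:main} concerns a new algorithm, and makes no claim about the iteration in \cite{xue}. MSFW uses the samples themselves and the exact sparsity of the model, so it is outside the reach of the oracle lower bound in \cite{buzaglo}. Theorem~\ref{thm:lower} shows that the exponential form of the rate is optimal. It does not show that $\tau_0$ or $\tau_1$ is optimal. The powers of $L$ were chosen to keep the proofs short and are not meant as practical settings.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that the $\ell_3$-norm online ODL problem can be solved globally at an exponential rate, in one pass, with memory proportional to the size of the dictionary. The guarantee holds for the last iterate and bounds its distance to the true dictionary. The shortest burn-in that is possible with this much memory remains open, as does the behavior of the method under observation noise.

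\appendices
\section{Auxiliary Lemmas}
All routines commute with the change of coordinates $y\mapsto D^{\star\top}y$, $D\mapsto D^{\star\top}D$, $M\mapsto D^{\star\top}MD^\star$. Our arguments hold for any orthogonal starting matrix. Except in Appendix~\ref{app:lower}, we therefore take $D^\star=I$ and $y=x$. We write $W$ for the current dictionary and $w_i$ for its columns. The local routines also commute with $W\mapsto W\Xi$, and $F$ is invariant under this map. When analyzing them, we may thus assume that $\err(W)=\|W-I\|$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $Z$ be an $N\times N$ matrix that is a function of one sample. Suppose that $\|\E ZZ^\top\|\le v$, $\|\E Z^\top Z\|\le v$ and $[\,\|Z\|\,]_{10L}\le B$. For $n\le\beta^{10}$, with probability at least $1-\beta^{-10}$,
\[
\|\widehat\E_nZ-\E Z\|\le C\big(\sqrt{Lv/n}+LB/n\big).
\]
\end{lemma}
\begin{proof}
We use the matrix moment inequality \cite[Theorem A.1]{chen}. It states that independent, symmetrically distributed, self-adjoint matrices $Y_s$ of dimension $d\ge3$ satisfy, for $p\ge\max\{2,2\ln d\}$,
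\[
\Big[\big\|\textstyle\sum_sY_s\big\|\Big]_p\le C\sqrt p\,\big\|\sum_s\E Y_s^2\big\|^{1/2}+Cp\,\big[\max_s\|Y_s\|\big]_p .
\]
Symmetrize with random signs, and apply this with $p=10L$ to the $2N\times2N$ self-adjoint dilations of the copies of $Z$. The last moment is at most $n^{1/p}B\le2B$. By Markov's inequality, a nonnegative variable $X$ exceeds $2[X]_p$ with probability at most $2^{-p}=\beta^{-10}$.
\end{proof}

\begin{lemma}[Moments]\label{lem:mom}
For $2\le p\le40L$ and symmetric $M$,
\begin{equation}\label{eq:mom}
\big[\|x\|^2+|\Omega|\big]_p\le CK,\qquad
\big[\|x\|_\infty\big]_p\le C\sqrt L,\qquad
[q_M(x)]_p\le C\sqrt{KL}\,\|M\|.
\end{equation}
Moreover, if $X,X'\ge0$, $\E X'\le m$ and $[X']_2\le\beta^2m$, then
\begin{equation}\label{eq:holder}
\E[XX']\le16\,m\,[X]_L .
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from
\[
\E e^{(\|x\|^2+|\Omega|)/4}=\big(1+\theta(\sqrt2e^{1/4}-1)\big)^N\le e^{\theta N}.
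\]
The second follows from $[\|x\|_\infty]_{40L}\le N^{1/(40L)}[g_1]_{40L}$. For the third, let $\|M\|=1$ and write
\[
q_M=\big(g_\Omega^\top M_{\Omega\Omega}g_\Omega-\tr M_{\Omega\Omega}\big)+\sum_iM_{ii}(b_i-\theta).
\]
Given $b$, the first term is a sum of $|\Omega|$ independent centered $\chi_1^2$ variables with weights in $[-1,1]$. Bernstein's inequality bounds its conditional $p$-norm by $C(\sqrt{p|\Omega|}+p)$. It also bounds the $p$-norm of the second term by $C(\sqrt{p\theta N}+p)$. Now use the first bound and $L\le K$.

Finally, H\"older's inequality gives $\E XX'\le[X]_L[X']_1^{1-2/L}[X']_2^{2/L}$, and $\beta^{4/L}=16$.
\end{proof}
We will apply \eqref{eq:holder} to $X'=(u^\top x)^2$ with $\|u\|=1$ and $m=\theta$, and to $X'=x_i^4$ with $m=3\theta$. In both cases $[X']_2\le C\le\beta^2m$.

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
The choice $S=W$ gives $\gap(W)\ge0$. Since $F$ is concave,
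\[
\langle-\nabla F(W),S-W\rangle\le F(W)-F(S)\le F(W)-F^*\qquad(S\in\Bsp).
\]
Let $\mu=\E|g_1|^3=2\sqrt{2/\pi}<1.6$. For every $W\in\Bsp$,
\[
-F(W)=\mu\sum_i\E\|b\odot w_i\|^3\le\mu\sum_i\E\|b\odot w_i\|^2\le\mu\theta N,
\]
with equality at $W=I$. Thus $F^*=-\mu\theta N$, as in \cite{shen,xue}. For orthogonal $W$, the inequality $|s|^3\ge1-3(1-s)$ gives
\[
\E\|b\odot w_i\|^3\ge\theta|W_{ii}|^3\ge\theta\big(1-\tfrac32\|w_i-e_i\|^2\big)\ge\theta\big(1-\tfrac32\err(W)^2\big).
\]
Summing over $i$ proves the last inequality. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Assume that $\|W-I\|\le r\le r_*$. Put $\lambda=Lr$, $z=W^\top x$ and $\psi=\psi_\lambda(z)$. The off-diagonal part $W^\circ=W-\Diag(W)$ has norm at most $2r$. Given $b$, the variable $z_i$ is centered Gaussian with variance $\sigma_i^2=\sum_jb_jW_{ji}^2$. We have $\sigma_i^2\in[\frac12,1]$ if $b_i=1$, and $\sigma_i^2\le r^2$ if $b_i=0$.

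\emph{Bias.} Let $h(s)=\E[g_1^2\mathbf 1\{\sqrt s\,|g_1|\le\lambda\}]$. Gaussian regression gives
\[
\E[x_j\psi_i\mid b]=b_jW_{ji}\,h(\sigma_i^2).
\]
On $[\frac12,1]$, bounding the Gaussian density by $0.4$ gives $h\le\lambda^3$ and $|h'|\le3\lambda^3$. On $[0,r^2]$,
\begin{equation}\label{eq:tail}
0\le1-h\le\E[g_1^2\mathbf 1\{|g_1|>L\}]\le1/\beta.
\end{equation}
Define $h_i=\E[h(\sigma_i^2)\mid b_i=1]$. For $j\ne i$ and $a\in\{0,1\}$, define $h^a_{ji}=\E[h(\sigma_i^2)\mid b_j=1,b_i=a]$. Changing $b_j$ changes $\sigma_i^2$ by $W_{ji}^2$, so $|h^1_{ji}-h_i|\le3\lambda^3W_{ji}^2$. The mean of $G$ is given by $\E G_{ii}=W_{ii}(1-h_i/\tb)$ and
\[
\E G_{ji}=W_{ji}(1-h^0_{ji})-\frac\theta\tb W_{ji}h_i-\frac\theta\tb W_{ji}(h^1_{ji}-h_i)\qquad(j\ne i).
\]
The three terms define three matrices with zero diagonal. The first has Frobenius norm at most $\sqrt Nr/\beta$. The second is $W^\circ$ times a diagonal matrix, and has norm at most $2r\lambda^3/\tb$. The third has absolute row and column sums at most $3\lambda^3/\tb$, which therefore bounds its norm. Also $1-W_{ii}\le r^2/2$ and $\lambda^3/\tb\le L^3r_*^2r/\tb=r/L$. Hence
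\begin{equation}\label{eq:bias}
\|\E G-I\|\le r^2+\sqrt Nr/\beta+6r/L\le r/8.
\end{equation}

\emph{Covariance of $\psi$.} We claim that every unit vector $u$ satisfies
\begin{equation}\label{eq:cov}
\E(u^\top\psi)^2\le C\theta\lambda^2.
\end{equation}
Write $u^\top\psi=A_1+A_2-A_3$, where
\[
A_1=\sum_{i\in\Omega}u_i\psi_i,\qquad A_2=\sum_{i\notin\Omega}u_iz_i,\qquad
A_3=\sum_{i\notin\Omega}u_iz_i\mathbf 1\{|z_i|>\lambda\}.
\]
Condition on $b$. The covariance of $z$ is at most $I$, so the correlation matrix $\Gamma$ of $z_\Omega$ satisfies $\Gamma\preceq2I$. By the Schur product theorem, $\Gamma^{\odot k}\preceq2I$ for all $k\ge1$. For $i\in\Omega$, expand $u_i\psi_i$ in orthonormal Hermite polynomials of $z_i/\sigma_i$, with coefficients $a_{ik}$. Since $\psi_\lambda$ is odd, $a_{i0}=0$. Thus
\[
\E[A_1^2\mid b]=\sum_{k\ge1}\sum_{i,j\in\Omega}a_{ik}a_{jk}\Gamma_{ij}^k
\le2\sum_{i,k}a_{ik}^2\le2\lambda^2\sum_{i\in\Omega}u_i^2,
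\]
and so $\E A_1^2\le2\theta\lambda^2$. Next, $A_2=\sum_jx_j\sum_{i\ne j}W_{ji}(1-b_i)u_i$, because $x_j(1-b_j)=0$. Therefore
\[
\E A_2^2=\theta\sum_j\E\Big(\sum_{i\ne j}W_{ji}(1-b_i)u_i\Big)^2
\le\theta\Big(\|W^\circ u\|^2+\sum_iu_i^2\|W^\circ e_i\|^2\Big)\le8\theta r^2.
\]
By Cauchy--Schwarz and \eqref{eq:tail}, $\E A_3^2\le Nr^2/\beta\le\theta r^2$. This proves \eqref{eq:cov}.

\emph{Fluctuation.} Let $Z=x\psi^\top$. Outside $\Omega$, the vector $z$ agrees with $(W-I)^\top x$. Hence $\|\psi\|^2\le\lambda^2(|\Omega|+\|x\|^2)$. By Lemma~\ref{lem:mom}, $[\|Z\|]_{10L}\le C\lambda K$, and for unit $u$,
\[
\E\big[\|\psi\|^2(u^\top x)^2\big]\le C\theta K\lambda^2,\qquad
\E\big[\|x\|^2(u^\top\psi)^2\big]\le C\theta K\lambda^2.
\]
For the second bound, \eqref{eq:holder} applies because of \eqref{eq:cov} and $(u^\top\psi)^2\le N\lambda^2\le\beta^2\theta\lambda^2$. By Lemma~\ref{lem:conc}, with probability at least $1-\beta^{-10}$,
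\[
\|G-\E G\|\le\frac{C\lambda}{\theta\tb}\Big(\sqrt{\frac{L\theta K}{n_1}}+\frac{LK}{n_1}\Big)\le\frac{Cr}{\sqrt L}\le\frac r8 .
\]

On this event, \eqref{eq:bias} gives $\|G-I\|\le r/4$. All singular values of $G$ are then within $r/4$ of $1$, so $\|S-G\|\le r/4$ and $\|S-I\|\le r/2$. The step is accepted, since $\|S-W\|\le3r/2$. A union bound over $3L$ steps proves the second claim. The third follows from $\sum_j2\cdot2^{-j}s\le4s$. \qed

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}
Let $p_i=\PP(|w_i^\top x|>Lr)$. If $\|W-I\|\le r$, then $w_i^\top x$ has conditional variance at most $r^2$ whenever $b_i=0$. Hence, for all $i$,
\[
p_i\le\theta+\PP(|g_1|>L)\le\theta+\theta\tb/4.
\]

Now suppose that $\err(W)>\beta r$, and put $a=\beta r/(2N)$. We claim that some column has two entries of magnitude at least $a$. If not, each column has an entry whose square is at least $1-Na^2>1/2$. These entries lie in different rows. Each column is then within $\sqrt{2N}\,a$ of the corresponding signed basis vector, so $\err(W)\le\sqrt2Na<\beta r$. This contradiction proves the claim.

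Let $w_i$ be such a column. With probability $1-\tb^2=\theta(1+\tb)$, at least one of the two coordinates is active, and the conditional variance of $w_i^\top x$ is then at least $a^2$. Since $Lr/a=2NL/\beta\le\tb/8$,
\[
p_i\ge\theta(1+\tb)(1-\tb/8)\ge\theta+3\theta\tb/4.
\]
In either case, Chernoff's bound shows that the test errs with probability at most $N\exp(-cn_1\theta\tb^2)\le\beta^{-10}$. \qed

\section{Proof of Lemma~\ref{lem:reflect}}\label{app:reflect}
\emph{Accuracy of the averages.} For $i\ne j$, we have $\E q_Mx_ix_j=2\theta^2M_{ij}$, while $\E q_Mx_i^2=(3\theta-\theta^2)M_{ii}$. Hence $\E\Ch(M)=\Diag(M)$. For $\|M\|=1$, Lemma~\ref{lem:mom} gives the following parameters in Lemma~\ref{lem:conc}, up to absolute constants:
\[
\begin{array}{c|cccc}
Z& q_Mxx^\top& q_M\Diag(xx^\top)& xx^\top&\Diag(xx^\top)\\\hline
v&\theta K^2L&\theta KL&\theta K&\theta\\
B&K^{3/2}L^{1/2}&K^{1/2}L^{3/2}&K&L
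\end{array}
\]
Indeed, the four variances are the maxima over unit $u$, or over $i$, of
\[
\E\, q_M^2\|x\|^2(u^\top x)^2,\qquad\E\, q_M^2x_i^4,\qquad\E\,\|x\|^2(u^\top x)^2,\qquad\E\, x_i^4,
\]
to which \eqref{eq:holder} applies. The values of $B$ follow from \eqref{eq:mom} and Cauchy--Schwarz.

Take $n=n_0$ and divide by $3\theta\tb$. The first two columns then give deviations of at most $C\alpha/\sqrt L$ and $C\alpha/\sqrt{KL}$. By linearity in $M$, each call of $\Ch$ satisfies
\begin{equation}\label{eq:cum}
\|\Ch(M)-\Diag(M)\|\le\alpha\|M\|,\qquad
\|\Diag(\Ch(M)-M)\|\le\alpha\|M\|/\sqrt K
\end{equation}
with conditional probability at least $1-2\beta^{-10}$. With the same probability, the last two columns show that the matrix $M_0$ of Step 1 satisfies
\begin{equation}\label{eq:seed}
\|M_0\|\le C\sqrt{KL},\qquad\|\Diag(M_0)\|\le C\sqrt L.
\end{equation}

\emph{Step 1.} The $d_i$ depend on different coordinates, so they are independent. Each is a normalized sum of $n_0$ copies of $(x_i^2-\theta)/\sqrt\theta$. This variable has variance $3-\theta\ge2$ and third absolute moment at most $C/\sqrt\theta$. By the Berry--Esseen theorem,
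\[
\PP(\pm d_i\ge1)\ge\PP(g_1\ge2^{-1/2})-C/\sqrt{n_0\theta}\ge1/5.
\]
The remaining estimates are made on the event that \eqref{eq:seed} and all $12L+1$ instances of \eqref{eq:cum} hold.

\emph{Step 2.} Let $M_1,\dots,M_L$ be the iterates. By \eqref{eq:cum}, $\|M_j\|\le(1+\alpha)^j\|M_0\|\le2\|M_0\|$. The total change of each diagonal entry is therefore at most
\[
2L\alpha\|M_0\|/\sqrt K\le CL^{-5/2}\le1/2.
\]
It follows that $\|M_{j+1}\|\le C\sqrt L+\|M_j\|/2$. Hence $\|M_L\|\le C\sqrt L+\|M_0\|/\beta\le C\sqrt L$.

\emph{Step 3.} In one round, the new iterate is $M^+=\sgn(A)$, where
\[
A=\Diag(M)+\xi I+E,\qquad\|E\|\le\alpha\|M\|\le1/8.
\]
Suppose that $a=M_{ii}+\xi$ satisfies $|a|\ge1/4$, and let $s=\sgn a$. Let $P$ be the spectral projector of $A$ for its eigenvalues of sign $-s$. These eigenvalues are at distance at least $1/4$ from $a$. Since $(A-aI)e_i=Ee_i$, we get $\|Pe_i\|\le4\|E\|$. As $M^+=s(I-2P)$,
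\begin{equation}\label{eq:settle}
sM^+_{ii}\ge1-32\|E\|^2\ge1/2.
\end{equation}

Call $i$ \emph{settled} if $|M_{ii}|\ge1/2$. By \eqref{eq:settle}, a settled index stays settled and keeps its sign, whatever the value of $\xi$. An index with $|d_i|\ge1$ is settled at the start of Step 3, with sign $\sgn d_i$.

For any index, \eqref{eq:settle} also applies in a round with $\xi M_{ii}\ge0$. Given the past, this occurs with probability at least $1/2$. The probability that some index has no such round is at most $N2^{-11L}\le\beta^{-10}$. Outside this event, \eqref{eq:settle} applies to every index in the last round. In that round $\|M\|=1$, so $\|E\|\le\alpha$. The final diagonal is thus within $32\alpha^2$ of a sign matrix $\Sigma$ with the stated property.

\emph{Step 4.} By \eqref{eq:cum}, the output is within $\alpha+32\alpha^2\le2\alpha$ of $\Sigma$. The excluded events have total probability at most $CL\beta^{-10}$. \qed

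\section{Proof of Lemma~\ref{lem:init}}\label{app:init}
Every update preserves orthogonality. Put $R=100L$ and $\eta=2\alpha$, so that $32R^2\eta\le1$.

Fix $i\ne j$. In each call of Algorithm~\ref{alg:reflect}, independently, one of $d_i,d_j$ is at least $1$ and the other is at most $-1$ with probability at least $2/25$. The probability that this never happens for some pair is at most $N^2e^{-8L}\le\beta^{-10}$. By Lemma~\ref{lem:reflect}, the following event therefore has probability at least $1-CL^2\beta^{-10}\ge1-\beta^{-9}$: the $R$ outputs are within $\eta$ of sign matrices $\Sigma_1,\dots,\Sigma_R$, and any two indices have different signs in at least one of these matrices. We work on this event.

Let $\mathcal Q_k$ be the partition of $\{1,\dots,N\}$ by the signs in $\Sigma_1,\dots,\Sigma_k$. For a class $c$, let $\R^c=\mathrm{span}\{e_i:i\in c\}$. Let $\mathcal B_k$ be the map that keeps the diagonal blocks indexed by $\mathcal Q_k$ and sets all other entries to zero. It does not increase the spectral norm. We prove by induction that, after $k$ rounds, the blocks of the algorithm span the spaces $U\R^c$, $c\in\mathcal Q_k$, for some $U\in\ON$ with
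\begin{equation}\label{eq:ind}
\|U-I\|\le4k\eta,\qquad\|\mathcal B_k(U)-I\|\le8k\eta^2.
\end{equation}
The second bound is what keeps the errors from multiplying. For $k=0$, take $U=I$.

Let $M$ be the next output, and put $\Sigma=\Sigma_{k+1}$, $A=U-I$ and $X=\mathcal B_k(U^\top MU)$. We have
\[
U^\top\Sigma U=\Sigma+A^\top\Sigma+\Sigma A+A^\top\Sigma A.
\]
Multiplication by the diagonal matrix $\Sigma$ commutes with $\mathcal B_k$. Hence
\[
\|X-\Sigma\|\le\eta+2\|\mathcal B_k(A)\|+\|A\|^2\le\eta+16R\eta^2+16R^2\eta^2\le2\eta.
\]
Let $J=\sgn(X)$, which is block diagonal. Every eigenvalue of $X$ is within $2\eta$ of $\pm1$, so $\|J-\Sigma\|\le4\eta$. The algorithm splits $U\R^c$ into the two spaces $U(\R^c\cap\ker(J\mp I))$.

Put $H=(I+J\Sigma)/2$. Direct calculation gives $\|H-I\|\le2\eta$, $JH=H\Sigma$, and
\[
\mathcal B_{k+1}(H)=\tfrac12(H+\Sigma H\Sigma)=H^\top H=I-\tfrac14(J-\Sigma)^2 .
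\]
In particular, $H^\top H$ commutes with $\Sigma$ and has its spectrum in $[1-4\eta^2,1]$. The matrix $V=H(H^\top H)^{-1/2}$ is therefore orthogonal and block diagonal for $\mathcal Q_k$, and it satisfies $JV=V\Sigma$ and $\|V-H\|\le4\eta^2$. Consequently,
\[
\|V-I\|\le4\eta,\qquad\|\mathcal B_{k+1}(V)-I\|\le8\eta^2.
\]
Since $JV=V\Sigma$, the new blocks span the spaces $UV\R^{c}$, $c\in\mathcal Q_{k+1}$. Moreover, $\|UV-I\|\le4(k+1)\eta$. Because $\mathcal B_k(UV)=\mathcal B_k(U)V$, we also have
\[
\mathcal B_{k+1}(UV)-I=\big(\mathcal B_{k+1}(V)-I\big)+\mathcal B_{k+1}\big((\mathcal B_k(U)-I)V\big),
\]
which has norm at most $8(k+1)\eta^2$. This completes the induction.

All classes of $\mathcal Q_R$ are singletons. The output is thus $U\Xi$ for a sign-permutation matrix $\Xi$. By \eqref{eq:ind}, its error is at most $4R\eta=800L\alpha\le r_*$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
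The radius $r$ always belongs to $\{\beta^{-1},\beta^{-2},\dots\}$. For a state $(D,r)$, put $\epsilon=\err(D)$ and define the potential
\[
\Phi=\max\{r,\ \beta^2\epsilon^2/r\}.
\]
Then $\Phi\ge r$ and $\Phi\ge\beta\epsilon$. Initially $\Phi\le4\beta^3\le\beta^4$. A superscript $+$ denotes the value after one epoch.

\emph{Typical change.} By Lemmas~\ref{lem:step}, \ref{lem:test} and \ref{lem:init}, the following holds with conditional probability at least $1-\beta^{-7}$, from any state.
\begin{itemize}
\item In a restart, $\epsilon^+\le r_*\beta^{-3}\le r\beta^{-2}$.
\item In an advance, the test has passed, so $\epsilon\le\beta r\le r_*$. The sweep then gives $\epsilon^+\le r\beta^{-2}$.
\item In a backtrack, the test has failed, so $\epsilon>r$.
\end{itemize}
In the first two cases, $r^+=r/\beta$ and $\Phi^+=r/\beta\le\Phi/\beta$. In the third, $\Phi=\beta^2\epsilon^2/r>\beta^2r$, so $\Phi^+=\max\{\beta r,\Phi/\beta\}=\Phi/\beta$.

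\emph{Worst-case change.} A restart always has $\Phi^+\le4\beta^4\le4\beta^5\Phi$. A backtrack always has $\Phi^+\le\beta\Phi$. An advance has $\epsilon^+\le\epsilon+4\beta r$, and hence
\[
\Phi^+\le\frac{\beta^3}r\,(2\epsilon^2+32\beta^2r^2)\le(2\beta+32\beta^5)\Phi.
\]
Thus $\Phi^+\le\beta^6\Phi$ in all cases, and
\[
\E[\Phi^+\mid\text{past}]\le(\beta^{-1}+\beta^{-7}\beta^6)\Phi\le\beta^{-1/2}\Phi.
\]

\emph{Part 2.} Let $\Phi_m$ be the potential after $m$ epochs. Then $\beta^{m/2}\Phi_m$ is a nonnegative supermartingale. By Ville's maximal inequality, $Y=\sup_m\beta^{m/2}\Phi_m$ satisfies $\PP(Y>\beta^{4+u})\le\beta^{-u}$.

Let $m_*$ be the least nonnegative integer with $\beta^{m_*/2}>\beta Y$. Let $T$ be the number of samples used in the first $m_*$ epochs. If $Y\le\beta^{4+u}$ and $u\ge1$, then $m_*\le11+2u\le13u$. An epoch uses at most
\[
100L(12L+2)n_0+(3L+1)n_1\le CL^2n_0
\]
samples. For a large enough $C_1$, we obtain $\PP(T>u\tau_0)\le\beta^{-u}\le e^{-2u}$, and also $\tau_0\ge\tau_1$.

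For $m\ge m_*$, we have $\Phi_m<\beta^{-1-(m-m_*)/2}$. In particular $r<1/\beta$, so no further restart occurs. Every later epoch uses at most $4Ln_1$ samples. At a time $t\ge T$, the number $m$ of completed epochs therefore satisfies $m\ge m_*$ and $m-m_*\ge(t-T)/(4Ln_1)-1$. Hence
\[
\err(D_t)\le\Phi_m/\beta\le\beta^{-(t-T)/(8Ln_1)}=2^{-(t-T)/(8n_1)}\le e^{-(t-T)/\tau_1}.
\]

\emph{Part 1.} For $t\ge2\tau_0$, Part 2 gives
\[
\E\err(D_t)^2\le4\PP(T>t/2)+e^{-t/\tau_1}\le5e^{-t/\tau_0}.
\]
For $t<2\tau_0$, we have $\err(D_t)^2\le4\le30e^{-t/\tau_0}$. Lemma~\ref{lem:gap} now gives the bounds on the two gaps. \qed

\section{Proof of Corollary~\ref{cor:unknown}}\label{app:unknown}
Divide the stream into stages of $2m$ samples, for $m=1,2,4,\dots$. In the first half of a stage, compute $\hat\theta=\widehat\E_m\|y\|^2/N$. In the second half, run a fresh copy of MSFW with parameter $\hat\theta$. Report its last output until the next stage ends. If $\hat\theta\notin(0,1)$, or if no stage has ended, report $I$. At a time $t\ge2$, the last completed stage has $m\ge t/8$. It thus suffices to bound the error of one stage.

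If $|\hat\theta-\theta|\le\theta\tb/2$, then $\hat\theta$ and $1-\hat\theta$ are within a factor $2$ of $\theta$ and $\tb$. The time constant for $\hat\theta$ is then at most $C_2\tau_0$, where $C_2\ge1$ is absolute. Define $\Delta>0$ by
\[
\Delta^2=\frac{\theta\tb}{8C_2N\tau_0}.
\]
Since $\tau_0\ge1/(\theta\tb)$, we have $\Delta\le\theta\tb/2$. The moments satisfy $\E x_i^{2k}\le\theta2^kk!$, so Bernstein's inequality gives
\[
\PP(|\hat\theta-\theta|>\Delta)\le2e^{-cmN\Delta^2/\theta}\le2e^{-c\tb m/\tau_0}.
\]

Condition on a value of $\hat\theta$ with $|\hat\theta-\theta|\le\Delta$. Consider the likelihood ratio of the second half of the stage under $\theta$ relative to $\hat\theta$. It involves only $mN$ Bernoulli variables, and its second moment under $\hat\theta$ is
\[
\Big(1+\frac{(\hat\theta-\theta)^2}{\hat\theta(1-\hat\theta)}\Big)^{mN}\le e^{m/(2C_2\tau_0)}.
\]
Under $\hat\theta$, Theorem~\ref{thm:main} and $\err\le2$ give $\E\err^4\le120e^{-m/(C_2\tau_0)}$. By Cauchy--Schwarz, the expected squared error under $\theta$ is at most $11e^{-m/(4C_2\tau_0)}$. Adding $4\PP(|\hat\theta-\theta|>\Delta)$ proves the first bound. Lemma~\ref{lem:gap} gives the second. \qed

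\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $Q$ be the rotation by $\pi/4$ in the first two coordinates, and compare $D^\star=I$ with $D^\star=Q$. The first column of $Q$ has squared distance at least $2-\sqrt2$ from every signed basis vector. By the triangle inequality, the errors of any matrix with respect to the two dictionaries satisfy
\[
\err_I^2+\err_Q^2\ge(2-\sqrt2)/2.
\]
The event that $b_1=b_2$ in all $t$ samples has probability $(1-2\theta\tb)^t$. Given this event, the data have the same law under both dictionaries, by the rotation invariance of the Gaussian distribution. One of the two expected squared errors is therefore at least
\[
\frac{2-\sqrt2}4(1-2\theta\tb)^t\ge\frac17(1-2\theta\tb)^t .
\]
This proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{xue} Y. Xue and V. Lau, ``Online orthogonal dictionary learning based on Frank-Wolfe method,'' arXiv preprint, Mar. 2021.
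\bibitem{zhai} Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, ``Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{shen} Y. Shen, Y. Xue, J. Zhang, K. B. Letaief, and V. Lau, ``Complete dictionary learning via $\ell_p$-norm maximization,'' in \emph{Proc. UAI}, 2020.
\bibitem{zhang} M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi, ``One sample stochastic Frank-Wolfe,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{reddi} S. J. Reddi, S. Sra, B. P\'oczos, and A. Smola, ``Stochastic Frank-Wolfe methods for nonconvex optimization,'' in \emph{Proc. Allerton}, 2016.
\bibitem{buzaglo} G. Buzaglo and G. Kornowski, ``Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints,'' arXiv:2610.13787, 2026.
\bibitem{ge} R. Ge, F. Huang, C. Jin, and Y. Yuan, ``Escaping from saddle points: Online stochastic gradient for tensor decomposition,'' in \emph{Proc. COLT}, 2015.
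\bibitem{li} C. J. Li and M. I. Jordan, ``Stochastic approximation for online tensorial independent component analysis,'' arXiv:2012.14415, 2020.
\bibitem{arora} S. Arora, R. Ge, T. Ma, and A. Moitra, ``Simple, efficient, and neural algorithms for sparse coding,'' in \emph{Proc. COLT}, 2015.
\bibitem{noodl} S. Rambhatla, X. Li, and J. Haupt, ``NOODL: Provable online dictionary learning and sparse coding,'' arXiv:1902.11261, 2019.
\bibitem{liang} G. Liang, G. Zhang, S. Fattahi, and R. Y. Zhang, ``Simple alternating minimization provably solves complete dictionary learning,'' arXiv:2210.12816, 2022.
\bibitem{sun} J. Sun, Q. Qu, and J. Wright, ``Complete dictionary recovery over the sphere,'' arXiv:1504.06785, 2015.
\bibitem{bai} Y. Bai, Q. Jiang, and J. Sun, ``Subgradient descent learns orthogonal dictionaries,'' arXiv:1810.10702, 2018.
\bibitem{auddy} A. Auddy and M. Yuan, ``Large dimensional independent component analysis: Statistical optimality and computational tractability,'' arXiv:2303.18156, 2023.
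\bibitem{journee} M. Journ\'ee, Y. Nesterov, P. Richt\'arik, and R. Sepulchre, ``Generalized power method for sparse principal component analysis,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
\bibitem{bao} C. Bao, J.-F. Cai, and H. Ji, ``Fast sparsity-based orthogonal dictionary learning for image restoration,'' in \emph{Proc. ICCV}, 2013.
\bibitem{cardoso} J.-F. Cardoso and A. Souloumiac, ``Blind beamforming for non-Gaussian signals,'' \emph{IEE Proc. F}, vol. 140, 1993.
\bibitem{naka} Y. Nakatsukasa and N. J. Higham, ``Stable and efficient spectral divide and conquer algorithms for the symmetric eigenvalue decomposition and the SVD,'' \emph{SIAM J. Sci. Comput.}, vol. 35, 2013.
\bibitem{davis} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol. 7, 1970.
\bibitem{feige} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, 1994.
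\bibitem{chen} R. Y. Chen, A. Gittens, and J. A. Tropp, ``The masked sample covariance estimator: An analysis using matrix concentration inequalities,'' \emph{Inf. Inference}, vol. 1, 2012.
\end{thebibliography}
\end{document}
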